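# Converse of the exact equality of steady-state MSEs for odd nonlinearities: Rigidity and hidden twins

Claude

*Autonomous unpublished manuscript*

## Abstract

When a long LMS filter identifies a system with a nonlinear output, a saturation and a dead zone with the same threshold give the same steady-state mean square error (MSE). We ask whether this MSE, known at every signal level, determines the nonlinearity. We use the Gaussian long-filter model, in which the MSE is unaffected by a change of sign or an added linear term. We prove that, among all odd measurable functions, these are the only ambiguities of the saturation. The same holds for every odd, piecewise Lipschitz nonlinearity with finitely many jumps and polynomially bounded slope that is linear near the origin and never returns to that line. For erf and tanh, it holds among odd functions that are three times continuously differentiable near the origin. Uniqueness fails in general. We construct essentially different increasing nonlinearities with identical MSE curves arbitrarily close to the saturation. For a smooth dead zone carrying a small ripple with $n$ lobes, we show that exactly $2^n$ essentially different odd nonlinearities share its MSE curve.

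**Keywords:** adaptive filter, LMS algorithm, saturation-type nonlinearity, dead-zone-type nonlinearity, Bussgang decomposition, identifiability, autoconvolution

## 1 Introduction

In acoustic echo cancellation and system identification, the path to be identified often contains a nonlinear amplifier or transducer. A linear adaptive filter cannot cancel the resulting distortion, so the nonlinearity leaves a trace in the steady-state MSE. Miyoshi and Yamaguchi [1] calculated this trace for the saturation and the dead zone and found that the two MSEs coincide when the thresholds are equal. They listed an explanation, and a more general condition for agreement, as future work.

The explanation is short. The two nonlinearities add up to the identity, and the adaptive filter absorbs both a linear term and a change of sign. The converse is the subject of this paper: *is there any other reason for two steady-state MSEs to agree?*

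At a single signal level, the MSE is one number and coincidences are plentiful. The equality in [1], however, holds at every level. We call two nonlinearities with this property *twins*. One might still expect many twins, since the output power does not see the sign of $f(x)$ at any $x$. We show that the answer depends on whether the graph of $f$ returns to its tangent at the origin. Our contributions, all for odd nonlinearities, are as follows:

- We give a pointwise necessary and sufficient condition for two Lipschitz nonlinearities to be twins (Theorem 1).
- We prove that a regular nonlinearity without returns, as defined in Sect. 3, has only trivial twins. If it is linear near the origin, as both types in [1] are, the competitor may be any odd measurable function. Otherwise, we require the competitor to be Lipschitz and convex or concave just to the right of the origin (Theorem 2).
- We prove uniqueness among piecewise analytic nonlinearities that are linear near the origin, with any number of returns (Theorem 3).
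- We show that the restrictions in Theorem 2 cannot be dropped. Returns can create exactly $2^n$ classes of twins, and one return can suffice arbitrarily close to the saturation (Theorems 4 and 5). Some power laws have a circle of twins that oscillate at the origin (Theorem 6).

Sect. 2 reviews related work, and Sect. 3 describes the model. Sect. 4 proves the uniqueness theorems. Sect. 5 applies them and presents the nontrivial twins, and Sect. 6 concludes. The longer derivations are in the appendices.

*Notation:* $\langle\cdot\rangle$ denotes expectation. For functions $f,h,p,m$ of $x$, capital letters denote the same functions of $z=x^2$, so that $F(z)=f(\sqrt z)$. The Laplace transform in $z$ is written $\hat F$ or $\mathcal L[F]$, and $*$ is convolution on $(0,\infty)$. Functions equal almost everywhere are identified. The constant $C$ may change from line to line.

## 2 Related Works

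Costa *et al.* [2] and Miyoshi [3] analyzed the LMS algorithm with a saturation after the adaptive filter. The study [1] places the nonlinearity after the unknown system. These works start from a given nonlinearity and calculate its MSE.

The quantity behind the steady state is the distortion power of the Bussgang decomposition [4, 5], which is the residual of the random-input describing function [6]. Known inverse methods use other data. Zamanian *et al.* [7] invert the sinusoidal describing function, Gunn *et al.* [8] use the local amplification of input noise, and Hadad *et al.* [9] maximize an input–output correlation. The Gaussian equivalent gain is a Laplace transform of an odd $f$, so it determines $f$ by linear inversion. The distortion power is quadratic in $f$, and we know of no earlier uniqueness or nonuniqueness theorem for it.

The closest mathematical results concern autoconvolution. Titchmarsh's theorem [10] implies that $F*F$ determines $F$ up to sign; see also Gorenflo and Hofmann [11]. Berg and von Wolfersdorf [12] studied autoconvolution equations of the third kind, in which the unknown also appears linearly outside the integral. In our equation it appears *squared* outside the integral, which introduces a possible choice of sign at every point. We control these signs by combining standard tools: a Fourier bootstrap, a maximum principle and a Volterra argument.

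## 3 Model

We use the model of [1]. A white input of variance $\sigma^2$ drives an unknown system $\boldsymbol g$ with output $x$ and an $N$-tap filter $\boldsymbol w$ with output $y$. The filter is updated by the LMS algorithm with step size $\mu$ and error $e=f(x)-y+\xi$, where $\xi$ is independent noise of variance $\sigma_\xi^2$. Put

$$\rho^2=N\sigma^2,\quad \sigma_g^2=\|\boldsymbol g\|^2/N,\quad r=\boldsymbol g^\top\boldsymbol w/N,\quad Q=\|\boldsymbol w\|^2/N .$$

Under the long-filter and independence assumptions of [1], the pair $(x,y)$ is centered Gaussian, with variances $\rho^2\sigma_g^2$ and $\rho^2Q$ and covariance $\rho^2r$, and

$$\frac{dr}{dt}=\mu\langle ex\rangle,\qquad \frac{dQ}{dt}=\mu^2\rho^2\langle e^2\rangle+2\mu\langle ey\rangle. \tag{1}$$

We call $\lambda=\rho\sigma_g$ the *level* and define

$$a=\frac{\langle xf(x)\rangle}{\lambda^2},\qquad R_f(\lambda)=\langle f(x)^2\rangle-a^2\lambda^2=\min_c\,\langle (f(x)-cx)^2\rangle . \tag{2}$$

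Let $\Delta=Q-2ar+a^2\sigma_g^2$. Since $\langle f(x)y\rangle=a\rho^2r$, we have

$$\langle e^2\rangle=R_f+\rho^2\Delta+\sigma_\xi^2,\qquad d\Delta/dt=\mu^2\rho^2\langle e^2\rangle-2\mu\rho^2\Delta .$$

For $0<\mu\rho^2<2$, it follows that

$$\mathrm{MSE}(\infty)=\frac{2}{2-\mu\rho^2}\left(R_f(\lambda)+\sigma_\xi^2\right). \tag{3}$$

The assumptions of [1] are used only to obtain (3). All theorems below are exact statements about $R_f$.

A *nonlinearity* is a real measurable function with $\langle f(x)^2\rangle<\infty$ at every level. It is **odd** unless we say otherwise. Two nonlinearities are *twins* if $R_f\equiv R_h$. Since $R_f$ is analytic, equality on a set of levels with an accumulation point in $(0,\infty)$ suffices. They are *equivalent* if $h(x)=\pm f(x)+cx$. By (2), equivalent nonlinearities are twins. The dead zone and the saturation are

$$d_D(x)=\operatorname{sgn}(x)(|x|-D)_+,\qquad \mathrm{sat}_S(x)=x-d_S(x).$$

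We use the following terms.

- $f$ is *tame* if, on some interval $[0,b]$ with $b>0$, it is Lipschitz and either convex or concave.
- $f$ is *regular* if it is tame and is the sum of a locally Lipschitz function with polynomially bounded derivative and a step function with finitely many jumps.
- For regular $f$, let $\ell(x)=f'(0+)x$. The *linear range* $S_f$ is the supremum of those $b\ge0$ for which $f=\ell$ on $[0,b]$. A *return* is a point $x>S_f$ at which $f(x-)$ or $f(x+)$ equals $\ell(x)$.

## 4 Analysis

### 4.1 Condition for exact equality

Define the bilinear form

$$B(p,m)=\langle p(x)m(x)\rangle-\lambda^{-2}\langle xp(x)\rangle\langle xm(x)\rangle .$$

For $p=f+h$ and $m=f-h$, we have $R_f-R_h=B(p,m)$. Put $s=1/(2\lambda^2)$, $\kappa=2/\sqrt\pi$ and $W=PM/\sqrt z$. The substitution $z=x^2$ gives

$$B(p,m)=\sqrt{s/\pi}\,\big(\hat W-\kappa s^{3/2}\hat P\hat M\big).$$

By analytic continuation, $f$ and $h$ are twins if and only if

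$$\hat W(s)=\kappa s^{3/2}\hat P(s)\hat M(s),\qquad \operatorname{Re}s>0 . \tag{4}$$

Since $\mathcal L[\sqrt z]=1/(\kappa s^{3/2})$, this is the same as

$$\sqrt z*W=P*M. \tag{5}$$

The operator $\sqrt z\,*$ can be cancelled on any interval $(0,T)$: convolve with $z^{-1/2}$ and differentiate twice.

**Theorem 1.** *For a locally Lipschitz nonlinearity $f$ with polynomially bounded derivative, put*

$$I_f(x)=f(x)^2-x^2\,\mathbb E\big[f'(x\omega_1)f'(x\omega_2)\big], \tag{6}$$

*where $(\omega_1,\omega_2,\omega_3)$ is uniform on the unit sphere. Then $R_f=\langle I_f(x)\rangle$. Two such nonlinearities are twins if and only if $I_f=I_h$ almost everywhere.*

*Proof.* Integration by parts gives $a=\langle f'(x)\rangle$. Hence $a^2=\langle f'(x_1)f'(x_2)\rangle$, where $x_1,x_2,x_3$ are independent copies of $x$. The direction of $(x_1,x_2,x_3)$ is uniform and independent of its length. The density of that length is $x^2/\lambda^2$ times the density of $|x|$. This proves $R_f=\langle I_f(x)\rangle$. Since $I_f$ is even, the second claim follows from the uniqueness of the Laplace transform. ∎

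If $f$ vanishes on $[0,S]$, the expectation in (6) involves only $f'$ on $[0,\sqrt{x^2-S^2}]$. Thus $|f(x)|$ can be computed from $I_f(x)$ and earlier values of $f$. The difficulty is the sign, particularly for competitors that have no derivative.

### 4.2 Properties of twins

First, the MSE determines the linear range.

**Lemma 1.** *Let $f=0$ on $[0,S]$, and let $h$ be a twin of $f$. After a linear term is subtracted from $h$, we have $|h|=|f|$ on $[0,\sqrt2S]$.*

*Proof.* As $s\to\infty$, we have $R_f\le\langle f^2\rangle=O(\sqrt s\,e^{-sS^2})$. For $b<S$, (2) gives

$$R_h\ge 2\sqrt{s/\pi}\,e^{-sb^2}\min_c\int_0^b(h(x)-cx)^2dx .$$

The minimum must therefore vanish, so $h$ is linear on $[0,S]$. Subtract this linear term. Then $P*M=0$ on $[0,2S^2]$, and (5) gives $W=0$ there. ∎

Second, a twin cannot switch its sign at will. The following lemma, proved in Appendix A, assumes no continuity of $h$.

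**Lemma 2.** *Let $f$ be regular, and let $h$ be a twin with $|h|=|f|$ near the origin. Then $f+h$ or $f-h$ is continuous. In particular, $h$ is continuous wherever $f$ is.*

Third, (5) can be reduced to a Volterra equation with a nonnegative kernel. Put

$$\nu_D(z)=\frac{D}{\pi z\sqrt{z-D^2}}\quad(z>D^2),\qquad \nu_D(z)=0\quad(z\le D^2).$$

Substituting $z=D^2\sec^2\theta$ and using Craig's formula [13], we obtain

$$\hat\nu_D(s)=\frac2\pi\int_0^{\pi/2}e^{-sD^2\sec^2\theta}d\theta=\operatorname{erfc}(D\sqrt s).$$

In particular, $\nu_D$ is a probability density. The right side is the gain $a$ of the dead zone, and $a=\kappa s^{3/2}\hat F$ for every $f$. Hence

$$d_D(\sqrt z)=\sqrt z*\nu_D. \tag{7}$$

**Lemma 3.** *Let $B(p,m)\equiv0$. Suppose that $p$ is Lipschitz and convex on $[0,b]$ with $p'(0+)=0$, and that $M=0$ on $(0,c)$ for some $c\ge0$. Then there is an integrable $\nu\ge0$ such that*

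$$P=\sqrt z*\nu\ \text{ on }[0,b^2],\qquad PM/\sqrt z=\nu*M\ \text{ a.e. on }(0,b^2+c). \tag{8}$$

*Proof.* On $[0,b]$, we have $p=\int_{(0,b)}d_D\,p''(dD)$, where $p''$ is a finite positive measure. Put $\nu=\int_{(0,b)}\nu_D\,p''(dD)$. The first identity follows from (7). Therefore $(P-\sqrt z*\nu)*M=0$ on $[0,b^2+c]$. Substitute this into (5) and cancel $\sqrt z\,*$. ∎

**Lemma 4.** *Let $f$ be regular, with $f'(0+)=0$ and $f(x\pm)\ne0$ for all $x\ge x_0>0$. A twin that equals $f$ on $[0,x_0]$ equals $f$ everywhere.*

*Proof.* Suppose that $h\ne f$, and let $x_1\ge x_0$ be the largest number such that $h=f$ on $[0,x_1]$. By Lemma 2, $p$ or $m$ is continuous. In the first case $p(x_1+)=2f(x_1-)$, and in the second $p(x_1+)=2f(x_1+)$. In both cases there is $\delta>0$ such that $|P|/\sqrt z\ge\delta$ on $J=(x_1^2,x_1^2+\varepsilon)$ for all small $\varepsilon$.

After changing the signs of both $f$ and $h$ if necessary, $p=2f$ is convex on some $[0,b]$. Lemma 3 with $c=x_1^2$ gives, for small $\varepsilon$,

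$$\delta\int_J|M|\le\Big(\int_0^\varepsilon\nu\Big)\int_J|M| .$$

Choose $\varepsilon$ so that $\int_0^\varepsilon\nu<\delta$. Then $M=0$ on $J$, which contradicts the choice of $x_1$. ∎

### 4.3 Rigidity

**Theorem 2.** *Let $f$ be regular and have no returns, and let $h$ be a twin of $f$. If (a) $S_f>0$, or (b) $h$ is tame, then $h$ is equivalent to $f$.*

*Proof.* Subtract the tangent, so that $f'(0+)=0$. If $S_f=\infty$, then $R_h\equiv0$ and $h$ is linear.

Suppose that $0<S_f<\infty$. By Lemma 1, we may assume that $|h|=|f|$ on $[0,\sqrt2S_f]$. On a short interval $(S_f,S_f+\varepsilon)$, the function $f$ is continuous and nonzero. By Lemma 2, $h$ is continuous there, so $h/f$ is a constant $\pm1$. Change the sign of $h$ if necessary and apply Lemma 4.

Suppose that $S_f=0$ and that $h$ is tame. Passing to equivalent nonlinearities, we may assume that both are Lipschitz and convex on $[0,b]$, with zero slope at the origin. Then $p=f+h>0$ on $(0,b]$. The function $K=M/\sqrt z$ is continuous on $[0,b^2]$, with $K(0)=0$. Lemma 3 with $c=0$ gives

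$$K(z)=\frac{\int_0^z\nu(z-u)\sqrt u\,K(u)\,du}{\int_0^z\nu(z-u)\sqrt u\,du},\qquad 0<z\le b^2 .$$

Both sides are continuous, so this holds at every such $z$. Thus $K(z)$ is an average of earlier values of $K$. If $\max|K|>0$, this is impossible at the first point where the maximum is attained. Hence $h=f$ on $[0,b]$, and Lemma 4 completes the proof. ∎

Returns are harmless when both functions are piecewise analytic. By this we mean that, for every $x_0>0$, each function coincides on some interval $(x_0,x_0+\varepsilon)$ with a function analytic at $x_0$. Jumps are allowed.

**Theorem 3.** *Let $f$ and $h$ be piecewise analytic twins, and let $f$ be linear near the origin. Then they are equivalent.*

*Proof.* By Lemma 1, we may assume that both vanish near the origin. Suppose that neither $P$ nor $M$ is identically zero. By (4), neither is $W$.

At the left end $z_0>0$ of its support, each of these three functions is asymptotic to $C(z-z_0)^k$, with its own $z_0$, $C\ne0$ and integer $k\ge0$. Its Laplace transform is then asymptotic to $Ck!\,s^{-k-1}e^{-z_0s}$ as $s\to\infty$. The left side of (4) thus carries an integer power of $s$, and the right side a half-integer power. This is a contradiction. ∎

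## 5 Results and Discussion

### 5.1 Standard nonlinearities

The saturation satisfies Theorem 2(a), which gives the converse of the equality in [1].

**Corollary.** *Let $S>0$. An odd nonlinearity has the same steady-state MSE (3) as $\mathrm{sat}_S$ at every level if and only if it equals $\pm\mathrm{sat}_S(x)+cx$. Among odd Lipschitz functions with slopes in $[0,1]$, the only ones are $\mathrm{sat}_S$ and $d_S$.*

Theorem 2(a) also covers a dead zone followed by a saturation, the center clipper $x\,\mathbf 1_{|x|>D}$, and uniform mid-tread quantizers with finitely many levels.

Theorem 2(b) covers erf, tanh and arctan. These are also determined, up to equivalence, among odd nonlinearities that are $C^3$ near the origin. Indeed, such a function satisfies $R_h/\lambda^6\to h'''(0)^2/6$ as $\lambda\to0$. A twin therefore has $h'''(0)\ne0$ and is tame.

### 5.2 Twins created by returns

At a return, the sign in (6) may become a free choice. In the following family, every choice of signs extends to a twin, and there are no other twins. Put $F_0(z)=\frac23(z-1)_+^{3/2}$, a smooth dead zone with cubic growth in $x$.

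**Theorem 4.** *There is $\varepsilon>0$ with the following property. Let $1\le n\le\infty$. Let $\Phi_1,\Phi_2,\dots$ be $n$ functions of class $C^2$ with $|\Phi_j''|\le\varepsilon$, which are positive on pairwise disjoint open subintervals of $(3/4,1)$ and zero elsewhere. Define $f$ by*

$$f(\sqrt z)=\sqrt z+F_0(z)+\sum_j\Phi_j(z).$$

*Then the odd measurable twins of $f$, including $f$, form exactly $2^n$ equivalence classes (a continuum if $n=\infty$). Each class contains a strictly increasing $C^1$ function.*

The proof is in Appendix B. Nonuniqueness also occurs next to the saturation itself.

**Theorem 5.** *For every $\delta\in(0,1/4)$, there are inequivalent regular twins $f_+$ and $f_-$ such that, almost everywhere,*

$$0<f_\pm'<1,\qquad |f_\pm'-\mathrm{sat}_1'|\le2\delta .$$

*Each is linear near the origin and has exactly one return.*

The proof is in Appendix C. Thus the hypothesis of no returns cannot be weakened to allow even one. The property of having only trivial twins is also lost under arbitrarily small changes of slope.

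### 5.3 Oscillation at the origin and oddness

When $S_f=0$, Theorem 2 needs some condition on the competitor.

**Theorem 6.** *There are infinitely many $\beta>1$ for which one can find $\tau>0$ and $c>0$ such that all the functions*

$$h_\theta(x)=\operatorname{sgn}(x)|x|^\beta\cos(\tau\log|x|+\theta),\qquad 0\le\theta<\pi,$$

*are twins of the power law $c\operatorname{sgn}(x)|x|^\beta$.*

The proof is in Appendix D. The power law is regular and has no returns, yet it is equivalent to none of the $h_\theta$.

Oddness is also necessary. Let $d=d_D$ with $D>0$. Since $\omega_1$ is uniform on $[-1,1]$, (6) becomes

$$I_d(x)=-x^2\operatorname{Cov}\big(\mathbf 1_{|x\omega_1|>D},\mathbf 1_{|x\omega_2|>D}\big).$$

The conditional probability of $|x\omega_1|>D$ is nonincreasing in $|\omega_2|$, so Chebyshev's integral inequality gives $I_d\ge0$. The even function $\sqrt{I_d}$ is orthogonal to both $x$ and $d$. Therefore $d\cos\theta+\sqrt{I_d}\,\sin\theta$ has distortion power $R_d$ for every $\theta$.

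## 6 Conclusions

Within the model of [1], a change of sign and an added linear term account for every odd nonlinearity whose steady-state MSE agrees with that of the saturation at all levels. We have extended this to all regular odd nonlinearities without returns, requiring a tame competitor when there is no linear range. We have also shown that returns and oscillations at the origin can produce further exact equalities.

These results concern exact data, and we give no error bounds for reconstruction from noisy measurements. We have not determined whether erf or tanh has a twin that is not tame. Complex baseband nonlinearities with phase distortion are another open case.

## Appendix A: Derivation of Lemma 2

Write $s=\gamma+i\tau$. Say that $U$ has *order* $\alpha$ if $\hat U(s)=O((1+|\tau|)^{-\alpha})$ for each fixed $\gamma>0$.

Let $F_c$ be the continuous part of $F$, and let $J_j\neq0$ be its jumps at $0<z_1<z_2<\cdots$. Then

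$$s\hat F=\mathcal L[F_c']+\sum_jJ_je^{-sz_j}. \tag{9}$$

The function $F_c'$ is $O(z^{-1/2})$ at the origin and polynomially bounded at infinity. Hence $F_c'e^{-\gamma z}\in L^1\cap L^{3/2}$, and $F$ has order 1. Also, $W$ has order 0 because $We^{-\gamma z}\in L^1$. We alternate between two estimates.

(i) Equation (4) reads $\hat H^2=\hat F^2-\hat W/(\kappa s^{3/2})$. Thus, if $W$ has order $\beta$, then $H$ has order $\min(1,3/4+\beta/2)$.

(ii) If $H$ has order $\alpha\in(1/2,1)$, then $W$ has order $2\alpha-1$. To see this, recall that $F^2=H^2$ near the origin. Hence $W=(F^2-H^2)\chi$ for a smooth $\chi$ that vanishes near the origin and equals $z^{-1/2}$ for large $z$. Write

$$We^{-3\gamma z}=\big[(Fe^{-\gamma z})^2-(He^{-\gamma z})^2\big]\,\chi e^{-\gamma z}.$$

Both $Fe^{-\gamma z}$ and $He^{-\gamma z}$ lie in $L^2$, so their squares transform into convolutions in $\tau$. The convolution of $(1+|\tau|)^{-\alpha}$ with itself over $\mathbb R$ is $O((1+|\tau|)^{1-2\alpha})$. Multiplication by the Schwartz function $\chi e^{-\gamma z}$ preserves this decay.

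These estimates show successively that $H$ has order $3/4$, $W$ has order $1/2$, $H$ has order $7/8$, and $W$ has order $3/4$. By (4),

$$|\hat P\hat M|=|\hat F^2-\hat H^2|=O(|\tau|^{-9/4}). \tag{10}$$

Suppose first that $f$ has no jumps. The Hausdorff–Young inequality gives $\mathcal L[F_c']\in L^3(d\tau)$. Since $1/s\in L^{3/2}(d\tau)$, (9) gives $\hat F\in L^1(d\tau)$. By (10), $\hat H\in L^1(d\tau)$ as well, so $H$ is continuous.

Suppose next that $f$ has jumps. Choose $\gamma$ so large that the modulus of the first term of the sum in (9) exceeds the sum of the moduli of the others. By the Riemann–Lebesgue lemma, there is $\delta>0$ such that

$$|\hat P|+|\hat M|\ge2|\hat F|\ge\delta/|\tau|$$

for large $|\tau|$. On the other hand, (10) gives $\min(|\hat P|,|\hat M|)=O(|\tau|^{-9/8})$. The two moduli are therefore unequal for large $|\tau|$. They are continuous and even in $\tau$, so the same one is the smaller for all large $|\tau|$. That transform is integrable, and hence $P$ or $M$ is continuous. ∎

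## Appendix B: Derivation of Theorem 4

Remove the linear term from $f$. For a sequence of signs $\varsigma=(\varsigma_j)$, put $\Phi_\varsigma=\sum_j\varsigma_j\Phi_j$, and put $\Phi=\sum_j\Phi_j$. Each of these functions has an $\varepsilon$-Lipschitz derivative, and $\Phi_\varsigma^2=\Phi^2$.

For the functions used below, which vanish near the origin and grow polynomially, define

$$T(U,V)=\frac{UV}{\sqrt z}-\frac{8}{3\pi}\,z^{3/2}*U''*V'' .$$

Its Laplace transform is $\mathcal L[UV/\sqrt z]-\kappa s^{3/2}\hat U\hat V$. By (4), $f$ and $h$ are twins if $T(H,H)=T(F,F)$.

**Function spaces.** Let $X$ be the Banach space of functions that vanish on $[0,3/4]$, have a locally Lipschitz derivative, and have finite norm $\operatorname{ess\,sup}z^{1/2}|U''|$. Define $Y$ in the same way with norm $\operatorname{ess\,sup}z^{-1/2}|U''|$. Let $X_0$ and $Y_0$ be the subspaces of functions vanishing on $[0,3/2]$.

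For $U\in X$, we have $|U^{(k)}|\le Cz^{3/2-k}\|U\|$ for $k=0,1,2$. Moreover, $|U''*V''|\le\pi\|U\|\|V\|$. The second derivative of the convolution term in $T$ is $\frac2\pi z^{-1/2}*U''*V''$. Hence $T:X\times X\to Y$ is bounded.

**Linear part.** Since $F_0''=\frac12(z-1)^{-1/2}$ for $z>1$,

$$LU:=T(F_0,U)=\frac{F_0}{\sqrt z}\,U-\int_0^{(z-1)_+}U .$$

We claim that $L$ has a bounded right inverse $L^{-1}:Y_0\to X_0$. Given $V\in Y_0$, we must solve

$$U=\frac{\sqrt z}{F_0}\Big(V+\int_0^{z-1}U\Big),\qquad z\ge\tfrac32, \tag{11}$$

with $U=0$ on $[0,3/2]$. The right side is a contraction in the norm $\sup z^{-3/2}|U|$, because

$$\frac{\sqrt z}{F_0}\int_0^{z-1}u^{3/2}du=\tfrac35\sqrt z\,(z-1)\le\tfrac35z^{3/2}.$$

This gives a continuous solution with $|U|\le Cz^{3/2}\|V\|$. The $k$th derivative of $\sqrt z/F_0$ is $O(z^{-1-k})$ on $z\ge3/2$. Differentiating (11) once and then twice gives $|U'|\le Cz^{1/2}\|V\|$ and $|U''|\le Cz^{-1/2}\|V\|$. Also, $U(3/2)=U'(3/2)=0$. This proves the claim.

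**Existence.** We seek $H_\varsigma=F_0+\Phi_\varsigma+U$ with $U\in X_0$. The twin equation becomes $2LU=\mathcal N(U)$, where

$$\mathcal N(U)=2L(\Phi-\Phi_\varsigma)+T(\Phi,\Phi)-T(\Phi_\varsigma+U,\Phi_\varsigma+U).$$

All convolution terms vanish on $[0,3/2]$. The pointwise products add up to $-U^2/\sqrt z$, since $F_0\Phi_j=0$, $U\Phi_j=0$ and $\Phi_\varsigma^2=\Phi^2$. Hence $\mathcal N(U)\in Y_0$, and

$$\|\mathcal N(U)\|\le C\big(\varepsilon+(\varepsilon+\|U\|)^2\big),$$

$$\|\mathcal N(U)-\mathcal N(V)\|\le C(\varepsilon+\|U\|+\|V\|)\,\|U-V\| .$$

The constants do not depend on $n$ or $\varsigma$. For small $\varepsilon$, the map $\frac12L^{-1}\mathcal N$ is a contraction on a ball of radius $C\varepsilon$. Its fixed point gives a regular twin $h_\varsigma$.

For small $\varepsilon$, we also have $|U'|\le F_0'/2$ on $z\ge3/2$. Hence $H_\varsigma>0$ on $z>1$, and $x+h_\varsigma(x)$ is strictly increasing and $C^1$. Comparing values on $[0,3/2]$ shows that different $\varsigma$ give inequivalent functions.

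**Completeness.** Let $h$ be any twin of $f$. By Lemmas 1 and 2, after a linear term is subtracted, $H$ is continuous and $|H|=|F|$ on $[0,3/2]$. Its sign is constant on each lobe and on $(1,3/2)$. After an overall change of sign, $H=H_\varsigma$ on $[0,3/2]$ for some $\varsigma$. Lemma 4, applied to $h_\varsigma$, gives $h=h_\varsigma$. ∎

## Appendix C: Derivation of Theorem 5

We construct a Lipschitz function $m$, not linear, with $B(d_1,m)\equiv0$. On $[0,1]$, let $M$ be a smooth function that is positive on $(1/2,1)$, vanishes on $[0,1/2]$, and is flat at 1. For $z>1$, define $M$ recursively by

$$(1-z^{-1/2})M(z)=(\nu_1*M)(z). \tag{12}$$

The right side involves only $M$ on $[0,z-1]$. Thus $M=0$ on $[1,3/2]$, and $M$ is smooth by induction.

By (7), equation (12) expresses $M(z)/\sqrt z$ as an average of its values on $[0,z-1]$. Hence $|m(x)|\le C|x|$. Equation (12) says that $d_1(\sqrt z)M/\sqrt z=\nu_1*M$ for $z>1$, and both sides vanish for $z\le1$. By (5) and (7), $B(d_1,m)\equiv0$.

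It remains to bound $m'$. Differentiating (12) gives

$$\Big(1-\frac1x\Big)m'(x)+\frac{m(x)}{x^2}=\int_0^{\sqrt{x^2-1}}k_x(y)\,m'(y)\,dy, \tag{13}$$

where $k_x(y)=2x\,\nu_1(x^2-y^2)$ is positive and increasing in $y$. By (7), the function $m(x)=x$ also satisfies (12) for $z>1$. Inserting it into (13) shows that $k_x$ has integral 1.

Let $x\ge3$ and $y_0=12x/13$. Then $y_0<\sqrt{x^2-1}$ and $k_x(y_0)\le C/x^2$. Furthermore,

$$\int_0^{y_0}k_x\ge\frac{2x}{\pi}\int_0^{y_0}\frac{dy}{(x^2-y^2)^{3/2}}=\frac{24}{5\pi x}>\frac{3}{2x}.$$

The second mean value theorem and $|m(y)|\le Cy$ give $\left|\int_0^{y_0}k_xm'\right|\le C/x$. If $|m'(x)|=\max_{[0,x]}|m'|$, then (13) yields

$$\Big(1-\frac1x\Big)|m'(x)|\le\Big(1-\frac3{2x}\Big)|m'(x)|+\frac Cx ,$$

so $|m'(x)|\le2C$. Therefore $m'$ is bounded. Rescale $m$ so that $|m'|\le1/2$, and put

$$f_\pm(x)=(1-\delta)x-(1-2\delta)d_1(x)\pm\delta\,m(x).$$

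These are twins because $B(f_++f_-,f_+-f_-)\equiv0$. They are inequivalent because neither their sum nor their difference is linear. Their slopes lie within $\delta/2$ of $1-\delta$ for $|x|<1$, and within $\delta/2$ of $\delta$ for $|x|>1$.

Both have linear range $1/\sqrt2$ and differ from their tangent on $(1/\sqrt2,1)$. They return to it at $x=1$. There is no later return, since $\delta|m(x)|\le\delta(x-1)/2<(1-2\delta)(x-1)$ for $x>1$. ∎

## Appendix D: Derivation of Theorem 6

Extend $B$ bilinearly to complex functions. Let $p(x)=\operatorname{sgn}(x)|x|^{2\zeta+1}$ with $\operatorname{Re}\zeta>0$. By (4), $B(p,p)\equiv0$ if and only if $E(\zeta)=1$, where

$$E(\zeta)=\frac{\kappa\,\Gamma(\zeta+\frac32)^2}{\Gamma(2\zeta+\frac32)}=\frac{\sqrt2}{4^{\zeta}}\,\frac{\Gamma(\zeta+\frac32)^2}{\Gamma(\zeta+\frac34)\Gamma(\zeta+\frac54)} .$$

The second equality is the duplication formula. By Stirling's formula, $E(\zeta)=\sqrt2\,\zeta\,4^{-\zeta}(1+O(1/|\zeta|))$ in the right half-plane. Put

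$$t_k=\frac{2\pi k+\pi/2}{\log4},\qquad \zeta_k=\frac{\log(\sqrt2\,t_k)}{\log 4}+it_k .$$

Then $E(\zeta_k+w)\to4^{-w}$ locally uniformly in $w$ as $k\to\infty$. By Hurwitz's theorem, $E=1$ has a root $\zeta=\zeta_k+o(1)$ for every large $k$. The real parts of these roots tend to infinity.

For such a root, write $2\zeta+1=\beta+i\tau$. Then $h_\theta=\operatorname{Re}(e^{i\theta}p)$, and

$$R_{h_\theta}=\tfrac12\operatorname{Re}\big(e^{2i\theta}B(p,p)\big)+\tfrac12B(p,\bar p)=\tfrac12B(p,\bar p).$$

This does not depend on $\theta$. By scaling, it is a multiple of $\lambda^{2\beta}$, and the multiple is positive because $h_\theta$ is not linear. The distortion power of $\operatorname{sgn}(x)|x|^\beta$ is also a positive multiple of $\lambda^{2\beta}$. A suitable $c>0$ makes the two equal. ∎
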